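# A Revelation Principle and a Memory Dichotomy for Remote Control with Observed Actions and No Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter observes a finite discounted Markov decision process (MDP) and sends costly state updates to a receiver that controls it. The transmitter sees the receiver's actions but gets no acknowledgments, and the receiver cannot tell an erasure from silence. We determine exactly when optimal time-invariant policies exist for every MDP, over memoryless links whose transmission modes have positive costs and positive erasure probabilities. Our main tool is a revelation principle: if packets may carry arbitrary payloads and share a time step, any protocol can be imitated by postponing its packets so that every delivery changes the receiver's action. A single inequality on the link then separates two cases. If it holds, every MDP has an optimal revealing policy that sends only states and remembers only the last delivered state, the action then taken, and their age. Links with unlimited packet repetition or exponential power control satisfy it at every price, erasure rate, and discount factor. If it fails, there are fixed finite MDPs in which every exactly optimal transmitter needs memory linear in time, or must decide a PSPACE-complete language. This negative result also holds when acknowledgments are lost with any positive probability.

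## I. Introduction

Goal-oriented communication designs a network protocol together with the control task that it serves, so that the channel is used only when the task benefits [3]. A basic model is the remote partially observable Markov decision process (POMDP) [2], in which a transmitter sees the state and a receiver chooses the actions. With reliable acknowledgments (ACKs), both agents can forget everything that happened before the last delivered update. Optimal policies are then *time-invariant*.

Without reliable ACKs, the transmitter must reason about which packets arrived. The receiver must in turn reason about the transmitter's beliefs in order to interpret silence. Planchon *et al.* [1] identify the existence of optimal time-invariant policies in this setting as an open problem. They propose *revealing* policies, under which each delivered packet changes the receiver's action, so that the action serves as an ACK. Their sufficient condition for optimality is

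$$\beta>\gamma\varepsilon(1-\varepsilon)(1-\gamma)^{-1},\tag{1}$$

where $\beta$ is the packet price, $\varepsilon$ the erasure probability, and $\gamma$ the discount factor. For $\gamma=0.95$ and $\varepsilon=0.1$, it requires a packet to cost more than the largest one-step reward.

We show that, when ACKs are absent, the only reason to send a non-revealing packet is to obtain reliability that the link cannot supply cheaply enough within one step. If the transmitter can repeat a packet freely within a step, this reason disappears, and no condition on the price is needed. If the reason is present at all, optimal policies can be as complex as linear-space computation.

Our contributions concern finite discounted MDPs with observed actions and undetected, memoryless erasures:

- We prove a revelation principle. Without ACKs, every protocol has a revealing counterpart with the same law of states and actions and no larger cumulative cost on any sample path. The counterpart uses arbitrary payloads and may send several packets in a step.
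- We solve the problem without ACKs on *deferrable* links through a Bellman equation. The optimal policy is revealing and time-invariant, and it sends only states. Unlimited repetition and exponential power control are always deferrable.
- We prove the converse. On every other link, and for any positive ACK loss probability, some finite MDP has no optimal time-invariant policy. Exact optimality can require a number of memory bits linear in time.

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV states the results, Sec. V gives numerical examples, and Sec. VI concludes. The two longer proofs are in the Appendix.

## II. Related Work

Finite-horizon decentralized POMDPs are NEXP-complete [5], and structural results usually rely on information common to the agents [4]. For remote POMDPs, Talli *et al.* [2] reduce the shared history to the last delivered state and its age, assuming an ideal channel or reliable ACKs. Reliable feedback also underlies the results on power control in [6]. Studies of unreliable feedback have mainly addressed state estimation for linear systems [7]–[9].

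The closest work is [1], from which we take the model and the notion of a revealing policy. It considers one transmission mode and gives sufficient conditions on its price. We allow a menu of modes and give a necessary and sufficient condition on the menu. Our positive result covers arbitrarily cheap packets, including cases in which ACKs would strictly improve performance.

The use of control actions to carry information goes back at least to Bismut [10], and Sahai and Mitter [11] use the plant as a feedback channel. Those constructions embed signals in real-valued actions. Ours works with finite action sets and preserves the law of the actions. We describe the receiver by a sequence of default actions, as in packetized predictive control [12]. The name "revelation principle" is borrowed from mechanism design [13].

The converse draws on two known ideas. The first is that a convention spreads along chains of indistinguishable histories, as in the electronic mail game [14] and the coordinated attack problem [15]. The second is that undirected local rewriting can simulate a deterministic machine [16]. Lemma 1 adapts Wrochna's construction for word reconfiguration [17]. Our contribution to this part is an MDP in which optimal agents create these chains by their own choice.

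## III. System Model

We write $x_{0:t}$ for $(x_0,\dots,x_t)$ and set $\bar V=(1-\gamma)^{-1}$.

### A. Remote POMDPs over General Links

An MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$ with at least two elements, transition probabilities $P^a_{s,s'}$, rewards $r(s,a,s')\in[0,1]$, and an initial law $\mu_0$. The discount factor $\gamma\in(0,1)$ is fixed.

**Definition 1.** A *link* is a closed set $\mathcal U\subset\mathbb R^2$ of *modes* $u=(c(u),\varepsilon(u))$, each consisting of a cost and an erasure probability. It contains the silent mode $(0,1)$. Every other mode has $c(u)>0$ and $0<\varepsilon(u)<1$.

The *repetition link* has modes $(n\beta,\varepsilon^n)$ for integers $n\ge0$. Restricting it to $n\le N$ gives the *$N$-copy link*, and $N=1$ is the link of [1]. The *exponential power control link* has modes $(\beta x,e^{-x})$ for real $x\ge0$.

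In step $t$, the transmitter sees $s_t$ and picks a mode $u_t$. The receiver gets the null message $m_t=\chi$ with probability $\varepsilon(u_t)$, and gets $m_t=s_t$ otherwise. After a delivery, an ACK reaches the transmitter with probability $1-\varphi$. Thus $\varphi=1$ means that there are no ACKs. Given the mode, these outcomes are independent of the past. The receiver then picks $a_t$, which the transmitter observes, and the state moves.

### B. Policies and Values

Each agent may use its whole history and may randomize. The value of a joint policy $\pi$ is

$$V^\pi=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t,s_{t+1})-c(u_t)\big].$$

A randomized policy is a mixture of deterministic ones. A mode with cost above $\bar V$ is worse than staying silent forever. The deterministic policies that avoid such modes form a compact product space on which the value is continuous, so an optimal policy exists.

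Let $\Delta_t$ be the time elapsed since the last delivery before step $t$.

**Definition 2.** A joint policy is *time-invariant* if, almost surely, $u_t$ is a fixed function of $s_t$ and

$$\langle s_{t-\Delta_t},a_{t-\Delta_t},\Delta_t\rangle,\tag{2}$$

and $a_t$ is a fixed function of $m_t$ and (2). Before the first delivery, (2) is replaced by $t$.

The definition in [1], [2] omits $a_{t-\Delta_t}$. Our optimal policy has at most two possible responses to each delivered state, so this entry adds one bit. Our negative results hold under both definitions.

**Definition 3** [1]**.** The *default action* of a step is the action that the receiver takes if it gets $\chi$. A policy is *revealing* if, almost surely, every delivery leads to an action different from the default.

We use the word *protocol* for a joint policy whose packets may carry any function of the transmitter's history in place of $s_t$.

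## IV. Theoretical Analysis

Suppose that a failed delivery loses an amount $v$, which we call the *stake*. The least expected loss from one use of the link is

$$G(v)=\min_{u\in\mathcal U}\{c(u)+\varepsilon(u)v\}.\tag{3}$$

The minimum is attained, $G$ is continuous, and $G(v)=v$ for $v\le0$.

**Definition 4.** The *deferral defect* of the link is

$$\delta=\sup_{u\in\mathcal U,\;0\le v\le\bar V}\Big[G(v)-\gamma^{-1}c(u)-G\big(\varepsilon(u)v\big)\Big].\tag{4}$$

The silent mode shows that $\delta\ge0$. The link is *deferrable* if $\delta=0$.

On a deferrable link, an extra unacknowledged attempt one step ahead of a deadline never improves on the best single attempt at the deadline. The condition involves only the link and $\gamma$.

### A. The Revelation Principle

A *burst* is a finite set of packets sent in the same step with the same payload. Their costs add, their erasures are independent, and the burst is delivered if at least one arrives. On the repetition link, a burst is simply another mode.

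**Theorem 1.** *Let $\varphi=1$ and let $\pi$ be a deterministic protocol. Write $u_t$ for the mode that $\pi$ assigns to $(s_{0:t},a_{0:t-1})$. There is a protocol $\pi'$ with bursts, a randomized transmitter, and a deterministic receiver such that:*

1. *the process $(s_t,a_t)_{t\ge0}$ has the same law under $\pi'$ and $\pi$;*
2. *$\pi'$ is revealing;*
3. *for each $i$, $\pi'$ sends at most one packet associated with $i$, in mode $u_i$ and no earlier than step $i$, and it sends nothing else.*

*Proof:* See Appendix A. ∎

The new transmitter queues the packets that $\pi$ would send. It releases just enough of them to match the probability that the original receiver departs from its default. The queue always suffices, because that receiver can only depart if one of its own packets arrived.

### B. Optimal Time-Invariant Policies

A *plan* is a sequence $p=(p_0,p_1,\dots)\in\mathcal A^{\mathbb N}$ of default actions, and $\sigma p=(p_1,p_2,\dots)$ is its shift. Consider the equations

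$$Q(s,p)=\sum_{s'}P^{p_0}_{s,s'}\big[r(s,p_0,s')+\gamma W(s',\sigma p)\big],\tag{5}$$

$$B(s,d)=\max_{p:\,p_0\ne d}Q(s,p),\tag{6}$$

$$W(s,p)=B(s,p_0)-G\big(B(s,p_0)-Q(s,p)\big).\tag{7}$$

Here $Q$ is the value of following the plan in the current step, and $B$ is the value of the best visible departure from it. The right side of (7) equals

$$\max_u\{-c(u)+\varepsilon(u)Q+(1-\varepsilon(u))B\}.$$

Hence (5)–(7) define a $\gamma$-contraction on the continuous functions from the compact space $\mathcal S\times\mathcal A^{\mathbb N}$ to $[0,\bar V]$. Let $W$ be its fixed point, and set

$$V^{\rm RV}=\max_p\sum_s\mu_0(s)W(s,p).$$

For each $s$ and $a$, fix a plan $p^{s,a}$ that maximizes $Q(s,\cdot)$ among plans starting with $a$. The policy $\pi^{\rm RV}$ begins with a plan attaining $V^{\rm RV}$. In state $s$ with current plan $p$, it acts as follows, breaking ties in a fixed order.

- The transmitter uses a minimizer of (3) at the stake $v=B(s,p_0)-Q(s,p)$.
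- If nothing arrives, the receiver plays $p_0$ and the plan becomes $\sigma p$.
- If $s$ arrives, the receiver plays the action $a\ne p_0$ that maximizes $Q(s,p^{s,a})$, and the plan becomes $\sigma p^{s,a}$.

**Theorem 2.** *Let $\varphi=1$. For every finite MDP, $\pi^{\rm RV}$ is revealing and time-invariant, and its value is $V^{\rm RV}$. Every protocol $\pi$, even with arbitrary payloads, satisfies*

$$V^\pi\le V^{\rm RV}+\gamma\delta\bar V.$$

*In particular, $\pi^{\rm RV}$ is globally optimal if the link is deferrable.*

*Proof:* Under $\pi^{\rm RV}$, a packet arrives exactly when the action differs from the default. The transmitter can therefore track the plan, which is a function of (2). By (7), $W$ equals the expected net reward of the step plus $\gamma$ times its expected next value. Summing over time gives the value $V^{\rm RV}$.

For the bound, we may take $\pi$ deterministic and pass to the protocol $\pi'$ of Theorem 1. Let $I_t\subseteq\{0,\dots,t\}$ index the burst of step $t$, and define

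$$e_t=\prod_{i\in I_t}\varepsilon(u_i),\qquad C_t=\mathbf 1\{t\in I_t\}\,c(u_t)+\sum_{i\in I_t,\,i<t}\big(\gamma^{-1}c(u_i)+\delta\big).$$

Apply (4) once for each $i<t$ in $I_t$. Then apply (3), with mode $u_t$ if $t\in I_t$ and with silence otherwise. This gives

$$G(v)\le C_t+e_tv\tag{8}$$

for $0\le v\le\bar V$. Inequality (8) also holds for $v<0$, where $G(v)=v$.

Let $p^t$ be the sequence of actions that the receiver of $\pi'$ would take from step $t$ on if nothing more arrived. Condition on the past, $s_t$, the burst, and its payload. With probability $e_t$, the receiver follows $p^t$. Otherwise it adopts a plan with a different first action. Write $Q=Q(s_t,p^t)$, $B=B(s_t,p^t_0)$, and $r_t=r(s_t,a_t,s_{t+1})$. By (7) and (8), the conditional expectation of $r_t+\gamma W(s_{t+1},p^{t+1})$ is at most

$$B-e_t(B-Q)\le W(s_t,p^t)+C_t.$$

Summing over time yields $\mathbb E\sum_t\gamma^t(r_t-C_t)\le V^{\rm RV}$.

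Each index $i$ belongs to at most one burst, and $\gamma^t\le\gamma^{i+1}$ when $i<t$. On every sample path, therefore,

$$\sum_t\gamma^tC_t\le\sum_i\gamma^i\big(c(u_i)+\gamma\delta\big).$$

The rewards $r_t$ and modes $u_i$ are functions of the states and actions, whose law is the same under $\pi$ and $\pi'$. The bound follows. ∎

Bursts and long payloads appear only in the proof of the bound. The policy $\pi^{\rm RV}$ uses one mode per step and sends only the current state.

### C. Links That Require Unbounded Memory

The converse allows lossy ACKs as well as absent ones. Let $\rho(u)=\varepsilon(u)+(1-\varepsilon(u))\varphi$ be the probability that mode $u$ produces no ACK. Consider the condition that, for some $u,u'\in\mathcal U$ and $v\in[0,\bar V]$,

$$\gamma^{-1}c(u)+\rho(u)c(u')+\varepsilon(u)\varepsilon(u')v<G(v).\tag{9}$$

For $\varphi=1$, this says exactly that the link is not deferrable. Since $\rho\le1$, a link that is not deferrable satisfies (9) for every $\varphi$.

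**Theorem 3.** *Let $\varphi\in(0,1]$, let packets carry the current state, and assume (9). Let $L\subseteq\{0,1\}^*$ be decidable in deterministic linear space. There are a finite MDP, an action $a^\circ$, and a state sequence $s^w_{0:2n+4}$ for each $n$ and $w\in\{0,1\}^n$, with the following properties.*

1. *For $1\le i\le n$, the states $s^w_{2i}$ and $s^w_{2i+1}$ depend only on $w_i$. The other five states are fixed.*
2. *Under every optimal policy, the following event has positive probability: the process follows $s^w$, and in each step before $2n+4$ a packet is delivered, no ACK arrives, and the action is $a^\circ$.*
3. *On that event, the transmitter almost surely sends a packet in step $2n+4$ if $w\in L$, and stays silent otherwise.*
4. *No optimal policy is revealing.*

*Proof:* See Appendix B. ∎

On this event, both agents know the state in every step before the last. They need the past only to agree on what silence means.

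We measure the transmitter's memory by the number of bits in a register carried from one step to the next. Its decisions and register updates may depend freely on the time, a random seed, and the latest observations.

**Corollary 3.1.** *Under the assumptions of Theorem 3, there is a finite MDP with no optimal time-invariant policy, in which every optimal transmitter stores at least $k$ bits after step $2k+1$, for every $k$. There is also a finite MDP in which computing the decisions of any optimal transmitter is PSPACE-hard.*

*Proof:* Take $L=\{zz:z\in\{0,1\}^*\}$. On the event of Theorem 3, the final state and the memory (2) do not depend on $w$, while the decision does. So no optimal policy is time-invariant.

Fix a seed for which the resulting deterministic policy is optimal. If distinct $z,z'\in\{0,1\}^k$ left the same register content after step $2k+1$, the transmitter would make the same final decision for $zz$ and $z'z$. Hence the register takes at least $2^k$ values.

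For the last claim, take a PSPACE-complete language in linear space, such as that of true quantified Boolean formulas. ∎

**Theorem 4.** *Let $\varphi=1$. For every link and discount factor, the following are equivalent:*

1. *the link is deferrable;*
2. *every finite MDP has an optimal revealing policy;*
3. *every finite MDP has an optimal time-invariant policy;*
4. *every finite MDP has an optimal policy whose transmitter stores $o(t)$ bits at time $t$.*

*Proof:* If the link is deferrable, Theorem 2 gives the other three statements, since (2) takes $O(\log t)$ bits. Otherwise (9) holds, and Theorem 3 and Corollary 3.1 refute all three. ∎

### D. Special Case: Repetition and Power Control

**Corollary 4.1.** *The repetition link and the exponential power control link are deferrable for all parameters. Without ACKs, $\pi^{\rm RV}$ is therefore optimal on them for every finite MDP. The $N$-copy link is deferrable if and only if*

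$$\beta\ge\gamma\varepsilon^N(1-\varepsilon)(1-\gamma)^{-1}.\tag{10}$$

*Proof:* The first two links contain the mode $(c(u)+c(u'),\varepsilon(u)\varepsilon(u'))$ whenever they contain $u$ and $u'$. Hence $G(v)\le c(u)+G(\varepsilon(u)v)$.

For the $N$-copy link, we must compare $G(v)$ with $n\beta/\gamma+m\beta+\varepsilon^{n+m}v$ for $n,m\le N$. The case $n+m\le N$ is as above. If $n+m=N+k$ with $k\ge1$, then $k\le n$, and the expression is at least

$$N\beta+\varepsilon^Nv+k\big[\beta/\gamma-\varepsilon^N(1-\varepsilon)v\big].$$

Under (10), this is at least $G(v)$. If (10) fails, all $N$ copies are worth sending at stake $\bar V$, and

$$G(\bar V)=N\beta+\varepsilon^N\bar V>\beta/\gamma+N\beta+\varepsilon^{N+1}\bar V.$$

So the link is not deferrable. ∎

The optimal modes are explicit. At stake $v$, the repetition link sends the least $n\ge0$ with $\varepsilon^n(1-\varepsilon)v\le\beta$. The power control link uses $x=\ln(v/\beta)$ if $v>\beta$, and is silent otherwise.

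An unreliable ACK channel can destroy this structure. On the repetition link, let $n\ge1$ copies be optimal at stake $\bar V$, and let $u$ and $u'$ consist of $1$ and $n-1$ copies. Then (9) becomes

$$(n-1)(1-\varepsilon)(1-\varphi)>\gamma^{-1}-1.$$

For every $0<\varphi<1$, this holds once $\beta$ is small enough.

## V. Numerical Examples

All numbers in this section follow from the formulas above.

### A. Number of Copies

Table I evaluates (10). The optimality gap experiments of [1] use $\gamma=0.95$, $\varepsilon\le0.1$, and $\beta\in\{0.02,0.05\}$. With those parameters and no ACKs, allowing three copies per step makes $\pi^{\rm RV}$ optimal for every MDP.

**Table I.** Least price at which the $N$-copy link is deferrable, for $\varepsilon=0.1$.

| $\gamma$ | $N=1$ | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|---|
| 0.90 | 0.81 | 0.081 | 0.0081 | 0.00081 |
| 0.95 | 1.71 | 0.171 | 0.0171 | 0.00171 |
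| 0.99 | 8.91 | 0.891 | 0.0891 | 0.00891 |

### B. The Value of Acknowledgments

Theorem 2 applies even when ACKs would be valuable. Let the states of steps 0 and 1 contain the same uniform key in $\{1,2\}$, and let the actions be "wait," 1, and 2. The receiver earns reward 1 in every step from step 1 on if it first waits and then plays the key. Otherwise it earns nothing.

Take the repetition link with $\gamma=0.95$, $\varepsilon=0.1$, and $\beta=0.05$, so that $G(\bar V)=0.17$. Without ACKs, (5)–(7) give an optimal loss of $\gamma G(\bar V)/2\approx0.081$ relative to full information. With ideal ACKs, the transmitter can try one copy in step 0 when the key differs from the default, and retry in step 1 only if needed. This loses $(\beta+\gamma\varepsilon G(\bar V))/2\approx0.033$.

### C. One Copy with Lossy Acknowledgments

For $N=1$, (10) has the same threshold as (1). However, [1, Thm. 3 and Cor. 3.1] state the conclusions of (1) for every $\varphi$, and they do not hold in that generality. Take $\gamma=0.95$, $\varepsilon=\varphi=0.1$, and $\beta=2$, which satisfies (1). With one packet in each attempt and $v=20$, the left side of (9) is below $2.69$, while $G(20)=4$. By Theorem 3 and Corollary 3.1, some MDP then has no optimal policy that is revealing or time-invariant.

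## VI. Conclusion and Future Work

With observed actions and no ACKs, a two-step test on the link decides whether every finite discounted MDP has an optimal time-invariant policy. On links that pass the test, a revealing policy given by a Bellman equation is optimal. On all other links, exact optimality can require the agents to carry out linear-space computations.

Several questions remain open. For $0<\varphi<1$, we have only shown that (9) is sufficient for time-invariance to fail. Our lower bounds concern exact optimality on constructed MDPs, and do not determine the memory needed for a prescribed positive error. Finally, the revelation principle uses the fact that an erased packet looks like silence, so detected erasures require a different argument.

## Appendix

### A. Proof of Theorem 1

**Checkpoints.** Run $\pi$, and define a *checkpoint* $z_t=m_{0:\tau}$, with $\tau<t$, as follows. Initially $z_0$ is empty and $\tau=-1$. Let $d_t$ be the action that $\pi$ takes in step $t$ after the messages $z_t$ followed only by $\chi$. If $a_t=d_t$, set $z_{t+1}=z_t$. Otherwise set $z_{t+1}=m_{0:t}$, and say that a new *cycle* begins in step $t+1$.

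Let $\omega_t=(s_{0:t},a_{0:t-1},z_t)$. This variable takes finitely many values, and it determines $\omega_{0:t}$, $u_{0:t}$, and $d_t$. For values of positive probability, define

$$q_t=\Pr[a_t=d_t\mid\omega_t].$$

If $q_t<1$, let $\nu_t$ be the law of $m_{0:t}$ given $\omega_t$ and $a_t\ne d_t$.

The process $(\omega_t)$ then has the following transitions. With probability $q_t$, the action is $d_t$ and the checkpoint is kept. Otherwise a new checkpoint is drawn from $\nu_t$, and the action is the response of $\pi$ to it. The next state is then drawn from $P$. We will reproduce these transitions.

**A bound on departures.** Within the cycle that begins in step $\tau+1$, put

$$D_t=\prod_{j=\tau+1}^tq_j,\qquad E_t=\prod_{j=\tau+1}^t\varepsilon(u_j),\qquad D_\tau=E_\tau=1.$$

Let $\lambda_t$ be the probability, given $\omega_t$, that $m_j=\chi$ for all $\tau<j<t$. Then $\lambda_{\tau+1}=1$. A receiver that gets nothing in steps $\tau+1,\dots,t$ plays $d_t$, so $q_t\ge\lambda_t\varepsilon(u_t)$.

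Given the states and actions so far, the next state is independent of the messages. If $a_t=d_t$, Bayes' rule thus gives $\lambda_{t+1}=\lambda_t\varepsilon(u_t)/q_t$. By induction, $\lambda_t=E_{t-1}/D_{t-1}$. Therefore

$$D_t=D_{t-1}q_t\ge E_t.\tag{11}$$

**The new protocol.** Both agents store the checkpoint, and the transmitter also computes $D_t$, $E_t$, and $\nu_t$ from $\omega_t$. At the start of each cycle, it privately draws a fresh $\xi$, uniform on $(0,1)$. In step $i$, it queues a packet with mode $u_i$ and threshold

$$T_i=E_i+\xi(E_{i-1}-E_i).$$

This packet is sent in the first step $t\ge i$ of the cycle with $D_t<T_i$. Packets still queued at the end of the cycle are discarded.

The burst of step $t$ carries a fresh sample from $\nu_t$. No packet is released when $q_t=1$, since then $D_t=D_{t-1}\ge E_{t-1}\ge T_t$.

If nothing arrives, the receiver plays $d_t$. Otherwise it takes the payload as its new checkpoint and plays the response of $\pi$ to it. This action differs from $d_t$, so the transmitter learns of the delivery and updates its own checkpoint. Properties 2 and 3 hold by construction.

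**Equality of laws.** Fix the history at the start of a cycle, and a sequence of states along which the default actions are played. Both $T_i$ and $D_t$ are nonincreasing. The packets sent by the end of step $t$ therefore form the initial segment $\{\tau<i\le t:T_i>D_t\}$. Given $\xi$, the product of their erasure probabilities telescopes to

$$1-\sum_{i=\tau+1}^t(E_{i-1}-E_i)\,\mathbf 1\{T_i>D_t\}.$$

The mean of the $i$th summand over $\xi$ is the length of $[E_i,E_{i-1}]\cap(D_t,1]$. The intervals $[E_i,E_{i-1}]$ tile $[E_t,1]$, which contains $(D_t,1]$ by (11). The mean of the displayed expression is thus $D_t$.

It follows that the probability of reaching $\omega_t$ from the start of the cycle is $D_{t-1}$ times a product of state transition probabilities. The probability of doing so and having no delivery in step $t$ is $D_t$ times the same product. Their ratio is $q_t$. Given a delivery, the new checkpoint has law $\nu_t$. By induction on $t$, the process $(\omega_t)$ has the same law under both protocols, which proves property 1. ∎

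### B. Proof of Theorem 3

We first encode $L$ as a coloring problem on words. We then build an MDP whose optimal policies must solve that problem.

A *word system* is a finite directed graph whose vertices are called *letters*. It has disjoint sets of initial and terminal letters, and each terminal letter has a label in $\{0,1,*\}$. A *word* is a walk from an initial letter to a terminal letter, and it inherits the label of its last letter. We require three properties:

- Every letter lies on a word.
- Terminal letters have no successors.
- A letter with a terminal successor has only terminal successors.

Two words of equal length are *adjacent* if they differ in exactly one position. A *coloring* assigns a bit to each word, gives adjacent words the same bit, and agrees with every label other than $*$.

**Lemma 1.** *There is a word system that has a coloring, and a word $X(w)$ of length $2|w|+4$ and label $*$ for each $w\in\{0,1\}^*$, such that every coloring gives $X(w)$ the bit $\mathbf 1\{w\in L\}$. Counting from zero, letters $2i$ and $2i+1$ of $X(w)$ depend only on $w_i$, and the other four letters are fixed.*

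*Proof:* We adapt [17]. Choose a deterministic one-tape machine for $L$ that moves in every step. It starts in state $q_{\rm s}$ on the left marker of $\vdash w\dashv$ and never leaves these cells. It halts on the right marker, in state $q_1$ if $w\in L$ and $q_0$ otherwise. These two states have no instructions.

The *outcome* of an arbitrary configuration on a finite tape is 1 if its run reaches $q_1$ on the last cell without leaving the tape, and 0 otherwise.

*Strings.* For tape contents $y$ and machine states $q$, introduce left symbols $y^{\rm L}$, right symbols $y^{\rm R}$, heads $(q,y)$, and arriving heads $(q,y)^\to$ and $(q,y)^\leftarrow$. A *legal string* consists of left symbols, then a core, then right symbols. The core is one of the following:

- a single head or arriving head;
- $(q,y)(q',z)^\to$, where the instruction for $(q,y)$ moves right into state $q'$;
- $(q',z)^\leftarrow(q,y)$, where that instruction moves left into state $q'$.

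A legal string denotes the configuration with the head on its core. For a two-symbol core, the head is at $(q,y)$ and the other cell contains $z$.

Call a pair of symbols *allowed* if it occurs consecutively in a legal string. A nonempty string is legal exactly when all its consecutive pairs are allowed, it does not start with a right symbol, and it does not end with a left symbol. Here determinism excludes a head between two arriving heads.

For each instruction $(q,y)\mapsto(q',y',\to)$ and each $z$, introduce three two-way *rules*:

$$(q,y)\,z^{\rm R}\;\leftrightarrow\;(q,y)(q',z)^\to\;\leftrightarrow\;y'^{\rm L}(q',z)^\to\;\leftrightarrow\;y'^{\rm L}(q',z).$$

Use the mirror images for left moves. Each rule exchanges two symbols in one cell, in the *context* of one unchanged neighbor. Between legal strings, the first and third rules preserve the configuration, and the second relates a configuration to its successor. All rules therefore preserve the outcome. Together they carry out each step of the machine.

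*Words.* Represent each cell by two letters, its left and right halves. A letter records which half it is and whether its cell is the last one, and it holds either a symbol or a rule. Arcs lead from a left half to the right half of the same cell, and from the right half of a cell that is not the last to a left half. They are subject to these constraints:

- Two symbols in the same cell are equal.
- Two symbols facing each other across a cell boundary form an allowed pair.
- A rule may occupy only the half that faces its context. The other half of its cell holds one of the two exchanged symbols, and the facing half of the neighboring cell holds the context symbol.

Initial letters are left halves holding a symbol that is not a right symbol. Terminal letters are right halves of a last cell holding a symbol that is not a left symbol. A terminal letter has label $j$ if it holds a head $(q_j,y)$ with $j\in\{0,1\}$, and label $*$ otherwise. Deleting the letters that lie on no word gives a word system.

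Each cell of a word holds a symbol in at least one half, and these symbols form a legal string. Changing one letter alters this string only if the other half of the same cell holds a rule. In that case the two strings differ by that rule. Hence the outcome is constant on adjacent words. It also agrees with the labels, so it is a coloring.

Conversely, suppose that two legal strings differ by a rule. Their encodings by symbols alone are joined by three single-letter changes. We write the rule in the half facing the context, change the other half, and then overwrite the rule with the new symbol.

Let $X(w)$ encode $(q_{\rm s},\vdash)\,w_1^{\rm R}\cdots w_n^{\rm R}\dashv^{\rm R}$ by symbols alone. The run of the machine connects it through adjacent words to a word with label $\mathbf 1\{w\in L\}$. ∎

**Constants.** Fix $u,u',v$ as in (9), and write $e=\varepsilon(u)$ and $e'=\varepsilon(u')$. By continuity we may assume $0<v<\bar V$. We have $c(u)\le v$. We may also assume $c(u')\le v$, since otherwise replacing $u'$ by silence lowers the left side of (9). Let $g>0$ be the difference between the two sides of (9).

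We have $G(v)<v$. Otherwise every mode $\tilde u$ would satisfy $c(\tilde u)\ge(1-\varepsilon(\tilde u))v$. The left side of (9) would then be at least $(1-e)v+e(1-e')v+ee'v=v$, a contradiction. It follows that

$$G(\lambda v)>\lambda G(v)\qquad(0<\lambda<1).\tag{12}$$

Indeed, if silence is optimal at stake $\lambda v$, this follows from $G(v)<v$. If another mode is optimal, it follows from the positive cost of that mode.

Let $\varepsilon_0>0$ be the least erasure probability among modes of cost at most $\bar V$. Put $\theta=\bar V-v$ and $M=2\bar V^2$. Choose an integer $K$ and a number $\eta\in(0,1)$ with

$$\frac{\bar V}{K\varepsilon_0^2}<\gamma\theta,\qquad \eta M<(1-\eta)\varepsilon_0v,\qquad 2\eta M<g.\tag{13}$$

**The MDP.** An action is a pair $(\alpha,b)$, where $\alpha\in\{1,\dots,K,\text{quit}\}$ and $b\in\{0,1\}$. To *pay* an amount $J\in[0,\bar V]$ means to give reward $(1-\gamma)J$ and move to an absorbing state that gives the same reward forever.

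The other states are listed below. Here $x$ is a letter of the word system, $k,k'\in\{1,\dots,K\}$, and $j\in\{0,1\}$.

| State | Correct action | Its effect | Other actions |
|---|---|---|---|
| relay$(x,k,k')$ | $(k,0)$ | continue | pay $\gamma\theta$ if $\alpha=\text{quit}$, else 0 |
| test$(k)$ | $(k,0)$ | pay $\bar V$ | pay $\theta$ if $\alpha=\text{quit}$, else 0 |
| last$(k)$ | any with $\alpha=k$ | pay $\bar V$ | pay $\theta$ if $\alpha=\text{quit}$, else 0 |
| vote$(j)$ | any with $b=j$ | pay $v$ | pay 0 |

Continuing from relay$(x,k,k')$ gives no immediate reward, and the next state is drawn as follows.

- If $x$ is not terminal, it is test$(k')$ with probability $1-\eta$. Otherwise it is relay$(x',k',k'')$, with $x'$ a uniform successor of $x$ and $k''$ an independent uniform key.
- If $x$ is terminal, it is last$(k')$ with probability $1-\eta$. Otherwise it is vote$(j)$, where $j$ is the label of $x$, or a fair bit if that label is $*$.

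The initial state is test$(1)$ with probability $1-\eta$. Otherwise it is relay$(x,1,k')$, with a uniform initial letter $x$ and an independent uniform $k'$.

We call both test and last states *tests*, and call $k$ the *key* of a relay or test. The receiver *holds the key* in step $t$ if $t=0$, or if a packet arrived in step $t-1$ or $t$. It is *regular* if, in relays and tests, it acts correctly when it holds the key and quits otherwise. Its messages suffice to follow this rule.

A randomized policy is optimal only if almost all of its deterministic components are optimal. It is therefore enough to consider a deterministic optimal policy.

**Lemma 2.** *Under an optimal policy, almost surely, the receiver is regular and the transmitter is never silent in a relay.*

*Proof:* On histories of positive probability, the transmitter is silent in absorbing states and spends at most $\bar V$ per step. Make it silent on all histories of probability zero. Then, whatever the receiver does, continuation values lie in $[-\bar V^2,\bar V]$, and any two differ by at most $M$.

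*Step 1: a receiver without the key quits.* Condition on a receiver history ending with $m_{t-1}=m_t=\chi$, and on $s_t$ being a relay or test. The key of step $t$ was drawn uniformly as part of $s_{t-1}$. It affects the probability of the conditioning event only through the two erasure probabilities, each of which lies in $[\varepsilon_0,1]$.

Every key thus has conditional probability at most $1/(K\varepsilon_0^2)$. By (13), a guess earns less than $\gamma\theta$, while quitting earns at least $\gamma\theta$. Changing $\alpha$ to quit, with $b$ fixed, has no effect in votes or absorbing states. So an optimal receiver quits.

*Step 2: a receiver with the key acts correctly, except possibly after a relay packet in the current step.* This is immediate if it has just received a test state. Suppose instead that it holds the key and $m_t=\chi$. Given its earlier history, the probability of a test together with $\chi$ is at least $(1-\eta)\varepsilon_0$. The probability of any other state is at most $\eta$.

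An action that fails the test loses at least $v$ there and gains at most $M$ elsewhere. By (13), the receiver passes the test. If the alternative state is a relay, the same action is correct there.

*Step 3: a receiver that gets a relay packet continues.* By Steps 1 and 2, the receiver earns at least $\theta$ in a test when nothing arrives. A delivery in a test therefore adds at most $v$. Comparing with silence shows that the transmitter spends at most $(1-\varepsilon_0)v$ in any test.

A receiver that gets relay$(x,k,k')$ can continue and then play $(k',0)$, whatever arrives. This earns at least

$$\gamma\big(\bar V-(1-\varepsilon_0)v-\eta M\big)=\gamma(\theta+\varepsilon_0v-\eta M)>\gamma\theta.$$

Not continuing earns at most $\gamma\theta$. This proves regularity.

*Step 4: the transmitter sends in relays.* Extend regular behavior to all receiver histories. This leaves the value unchanged, because regularity constrains $b$ only at histories that exclude a vote.

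Fix a transmitter history of positive probability that ends in a relay. Let $\lambda$ be the conditional probability that the receiver lacks the key unless a packet arrives now. Put

$$Y=v-G(v)>0,\qquad Y'=v-c(u')-e'v\le Y.$$

If the transmitter is silent, the receiver quits with probability $\lambda$. Otherwise it continues without the next key, and a following test is worth at most $\theta+Y$. The value of silence is thus at most

$$\gamma\theta+\gamma(1-\lambda)Y+\gamma\eta M.$$

Alternatively, the transmitter can use $u$ now. In a following test, it uses $u'$ if no ACK arrived and stays silent otherwise. This is worth at least

$$\gamma\theta-c(u)+\gamma(1-e)\big(v-\varphi c(u')\big)+\gamma e(1-\lambda)Y'-\gamma\eta M.$$

The second expression minus the first equals

$$\gamma\big[g+\lambda(Y-eY')-2\eta M\big],$$

which is positive by (13). So silence is not optimal. ∎

In an initial relay, a packet is sent and the action is $(1,0)$ whether or not it arrives. This proves property 4 of the theorem.

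Let $h$ be a transmitter history of positive probability that ends just after the receiver continues from a relay with a terminal letter. Its letters form a word $x(h)$. The *default bit* is the component $b$ that the receiver will play in the next step if it gets $\chi$.

**Lemma 3.** *Under an optimal policy, the default bit is almost surely determined by $h$, and it equals the label of $x(h)$ unless that label is $*$. In a following vote$(j)$, the transmitter sends exactly when $j$ differs from the default bit.*

*Proof:* Let $\lambda$ be the probability, given $h$, that the default bit is 1. The conditional value of vote$(j)$ is at most

$$v-G\big(v\Pr[\text{default bit}\ne j\mid h]\big).\tag{14}$$

If the label is $j$, this is at most $v$, with equality only if the default bit is $j$ almost surely. If the label is $*$, averaging over $j$ and using (12) gives the bound

$$v-\tfrac12\big[G(\lambda v)+G((1-\lambda)v)\big]\le v-\tfrac12G(v),$$

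with equality only if $\lambda\in\{0,1\}$.

We show that these bounds can be attained for all $h$ at once, without changing any other payoff. By Lemma 2, a receiver that reaches this point has not suffered two consecutive erasures. Any two words consistent with its messages therefore differ only in pairwise nonconsecutive positions. Changing these positions one at a time gives a chain of adjacent words. A fixed coloring $\kappa^*$ thus assigns the same bit to all of them, and the receiver can use this bit as its default.

This receiver has also seen one of the last two letters, so it knows that the word has ended. The next state, unless absorbing, is a last state or a vote. Last states ignore $b$, so the change affects only votes.

In vote$(j)$, let the receiver play $b=j$ on delivery. Let the transmitter stay silent if $j=\kappa^*(x(h))$, and otherwise use a minimizer of (3) at stake $v$. This attains every bound.

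An optimal policy must therefore attain the bound at each $h$, which proves the claims on the default bit. It must also attain (14). At stake 0 this requires silence. At stake $v$ it requires a transmission, because $G(v)<v$. ∎

**Completion of the proof.** For a word $x$, let $h_x$ be the transmitter history in which the relays spell $x$, all keys equal 1, all actions equal $a^\circ=(1,0)$, and no ACK arrives.

By Lemma 2, each packet along this history has an erasure probability strictly between 0 and 1, and the receiver continues after an isolated erasure. Since $\varphi>0$, the history $h_x$ occurs with positive probability when all packets are delivered. It also occurs with positive probability when exactly one packet, in any prescribed position, is erased.

Let $\kappa(x)$ be the default bit at $h_x$, which is well defined by Lemma 3. Suppose that $x$ and $x'$ differ only in position $i$. The receiver history in which only packet $i$ is erased has positive probability with both $h_x$ and $h_{x'}$. Hence $\kappa(x)=\kappa(x')$. By Lemma 3, $\kappa$ also agrees with the labels, so it is a coloring. Lemma 1 gives

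$$\kappa(X(w))=\mathbf 1\{w\in L\}.$$

Let $s^w$ consist of the states relay$(X(w)_t,1,1)$ for $0\le t\le2n+3$, followed by vote$(0)$. Property 1 follows from Lemma 1. Property 2 holds because $X(w)$ has label $*$, so vote$(0)$ follows $h_{X(w)}$ with probability $\eta/2$. By Lemma 3, the transmitter sends in this vote exactly when $\kappa(X(w))=1$, which is property 3. ∎
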